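# Local Projections vs. VARs: How Much Can Thousands of DGPs Establish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations across thousands of data generating processes (DGPs), all drawn from one estimated factor model, suggest that VARs beat local projections (LPs) unless squared bias receives about 90% of the weight in the loss function. We bound the support that the calibration data can give to such a ranking. The setting is a Gaussian linear panel with an observed shock whose delayed effects are unknown at order $T^{-1/2}$. Asymptotically, any procedure that declares the least-squares VAR better on average has power at most $\exp\{\kappa N(1-\omega)/(2\omega)\}$ times its level. Here $\omega$ is the bias weight, $\kappa$ is the relative length of the calibration sample, and $N$ is an *effective number of DGPs*. The constant is sharp when the rest of the model is known and all innovations are observed. For a weak shock and long horizons, $N$ is at most the number of stochastic trends, however many series and DGPs are used. With $N=4$, a 5% test of the ranking at $\omega=0.9$ needs about 600 years of quarterly data to reach power one half. A weaker bound holds in finite samples for arbitrary estimators.

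## 1 Introduction

Which impulse response estimator should be the default? Li, Plagborg-Møller, and Wolf (2024), henceforth LPW, address this question by fitting a dynamic factor model (DFM) to 207 U.S. series and treating 6,000 five-variable subsets as DGPs. They average across DGPs a loss with weight $\omega$ on squared bias and $1-\omega$ on variance. VAR methods come out ahead for $\omega$ up to about 0.8 or 0.9. LPW also report that standard diagnostics cannot select the better estimator within a single DGP, which is why they rely on the average.

The average appears to rest on far more information than any one DGP. It pools hundreds of series, and its Monte Carlo error can be made negligible. Yet every DGP inherits its parameters from the same 56 years of data, and the series share a few factors. LPW note that their findings depend on the fitted model. It is therefore natural to hope that a better calibration, a wider panel, or more DGPs would settle the ranking for the economy that produced the data.

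We determine how far such improvements can go. We allow any procedure that maps a calibration sample into a verdict, and we give it more information than a real study has. The economy is a Gaussian linear panel with an observed shock. Only the shock's effects on the other innovations are unknown, and these are of order $T^{-1/2}$, where $T$ is the sample size at which the estimators are compared. There are four results. The first three concern the asymptotic losses of least-squares LP and VAR.

1. **The evidence in favor of the VAR has a ceiling.** Suppose a procedure wrongly declares the VAR better with probability at most $\alpha$. Then it correctly does so with probability at most $\alpha e^{m^2/2}$, where $m^2=\kappa N(1-\omega)/\omega$ and the calibration sample has length $\kappa T$. This holds even where the VAR is unbiased. The factor $e^{m^2/2}$ cannot be reduced.

2. **The effective number of DGPs $N$ is governed by the common components.** At long horizons it converges to a limit of at most $r/(1-s)$. Here $r\geq1$ is the number of stochastic trends driven by the other innovations, and $s$ is the shock's share of long-run variance. Averaging over all horizons as well multiplies the limit by only $\pi^2/8$. With stationary data, averaging over horizons makes $N$ diverge.

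3. **The ranking can be established reliably if and only if $N\to\infty$,** provided the ratio of VAR to LP variance stays bounded below one. The procedure that succeeds corrects the simulated squared bias for calibration noise.

4. **The obstacle is not specific to asymptotics or to least squares.** For any estimator and sample size, we bound the power to establish that its loss is below a given fraction of an information bound.

LPW's fitted model has four stochastic trends, and their sample gives $\kappa=1.12$. For a weak shock, the long-horizon limit of $N$ is then at most four. At $N=4$ and $\omega=0.9$, no 5% test has power above 6.5%. None of this contradicts LPW's computations or shows that LP is better. It shows that, within our framework, a ranking like theirs must rest largely on the restrictions imposed by the fitted model.

**Literature.** The closest work on LPs and VARs is Montiel Olea, Plagborg-Møller, Qian, and Wolf (2024). Building on Schorfheide (2005), they show for a single locally misspecified VAR that harmful misspecification is hard to detect. That leaves open whether *average* performance can be learned from a large panel. Their 2025 primer continues to use DFM-calibrated simulations. Nemtyrev and Boldea (2026), Chen, Pesavento, and Vonnak (2026), and Montiel Olea and Zubova (2026) study combinations of the two estimators, which is a different problem.

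Advani, Kitagawa, and Słoczyński (2019) show that two specific calibrated simulation designs can misrank treatment effect estimators. Our bound covers all designs. Luo and Barber (2024) bound power by a multiple of size for black-box, distribution-free tests of an algorithm's risk. Our obstacle persists in a parametric model with fully specified estimators.

Several tools are borrowed. Testing whether a restricted estimator has lower mean squared error goes back to Toro-Vizcarrondo and Wallace (1968). Our one-dimensional testing step is the classical optimal equivalence test (Lehmann and Romano, 2005, Section 3.7; Romano, 2005). The weak-shock scaling imitates Staiger and Stock (1997), and the noise correction is an unbiased risk estimate in the sense of Stein (1981). The finite-sample argument adapts the van Trees inequality (Gill and Levit, 1995); see Derumigny and Schmidt-Hieber (2023) for related bias-variance bounds. Our contribution is to identify $N$ as the quantity that governs calibrated comparisons, and to compute it for cointegrated factor models.

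**Outline.** Section 2 gives an example. Sections 3 and 4 define the DGPs and the estimators. Section 5 states the results, and Section 6 concludes. Proofs are in the appendix.

## 2 The effective number of DGPs

### 2.1 Illustrative example

**Model.** Let $n$ series follow
$$\Delta X_t=C_0\Big(\xi_t+T^{-1/2}\sum_{j=0}^h\beta_j\varepsilon_{t-j}\Big),$$
where $(\varepsilon_t,\xi_t')'$ is i.i.d. standard normal and $\varepsilon_t$ is observed. The matrix $C_0C_0'$ has ones on the diagonal and $\varrho\in(0,1)$ elsewhere. Each DGP is a subset of the series, and each series is the outcome in an equal share of the DGPs.

**Estimators.** Consider LP and VAR with $p$ lags at a horizon $h>p$. Let $b=C_0\sum_{j=p+1}^h\beta_j$ be the scaled part of the response that arrives after horizon $p$. After scaling by $\sqrt T$, LP has asymptotic bias $0$ and variance $h+1$. The VAR has bias $-b_i$ for outcome $i$ and variance $p+1$ (Appendix A.1). The VAR thus has lower average loss exactly when
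$$\omega\,|b|^2/n<(1-\omega)(h-p).$$

**Calibration.** A sample of length $\kappa T$ estimates $b$ with asymptotic covariance $(h-p)C_0C_0'/\kappa$. The cross-sectional mean $\bar b$ is therefore estimated with variance $(h-p)/(\kappa N)$, where
$$N=\frac{n}{1+(n-1)\varrho}<\frac1\varrho .$$
Since $|b|^2/n\ge\bar b^2$, the VAR can win only if $\bar b$ lies within $m=\sqrt{\kappa N(1-\omega)/\omega}$ standard errors of zero. For $n=207$, $\varrho=1/4$, $\kappa=1.12$, and $\omega=0.9$, we get $N=3.9$ and $m=0.7$. The whole region that favors the VAR is much narrower than a confidence interval for $\bar b$.

### 2.2 Outlook

In the example, the ranking is overturned by a small common drift in the responses after horizon $p$. Averaging across series does not help to detect this drift, because the estimation errors are also common. We now extend the argument to general dynamics, cointegration, and shocks of any strength.

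## 3 Data generating processes

### 3.1 Encompassing model

For $t\ge1$, the $n$ series satisfy
$$X_t=\sum_{j=0}^{t-1}\big(\theta_j\varepsilon_{t-j}+C_j\eta_{t-j}\big),\qquad \eta_t=\xi_t+T^{-1/2}\sum_{j=0}^{J}\beta_j\varepsilon_{t-j},\tag{1}$$
where $(\varepsilon_t,\xi_t')'$ is i.i.d. $N(0,I_{1+q})$. The scalar $\varepsilon_t$ is the shock of interest, and $\eta_t$ collects all other innovations. The coefficients $\theta_j$ and $C_j$ are fixed. The stacked vector $\beta=(\beta_0',\dots,\beta_J')'$ is unknown and unrestricted. We write $\theta_{i,j}$ and $C_{i,j}$ for row $i$ of $\theta_j$ and $C_j$.

We call the shock *weak* if $\theta_j=0$ for all $j$. Its effects are then of the same order as their standard errors. We call (1) a *DFM with $n_f$ factors* if $C_j=(\Lambda\Theta_j,\;C_j^v)$ for some $n\times n_f$ matrix $\Lambda$. The two column blocks correspond to common and idiosyncratic innovations.

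### 3.2 DGPs and impulse response estimands

A *DGP* is a subvector $w_t$ of $X_t$ together with an outcome $y_t=X_{i,t}$ in that subvector. A *case* $d$ is a DGP paired with a horizon $h\le J$. Its estimand is
$$\theta_d(\beta)=\theta_{i,h}+T^{-1/2}A_d\beta,\qquad A_d=(C_{i,h},C_{i,h-1},\dots,C_{i,0},0,\dots,0).$$
A *design* is a finite list of cases with fixed weights $\mu_d>0$ that sum to one.

**Assumption 1.** The sequences $\theta_j$ and $C_j$ converge geometrically to limits $\theta_\infty$ and $C_\infty$. For each DGP, the rows of $C_0$ that belong to $w_t$ are linearly independent.

This allows any mix of stationary, integrated, and cointegrated series. With zero initial conditions, LPW's calibrated DFM is of the form (1) with $\beta=0$. It satisfies Assumption 1 with $\operatorname{rank}C_\infty\le4$, since its factors have four trends and its idiosyncratic components are stationary.

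### 3.3 Calibration studies

The *calibration sample* consists of $\varepsilon_{1-J},\dots,\varepsilon_{T_0}$ and $\eta_1,\dots,\eta_{T_0}$, where $T_0=\lfloor\kappa T\rfloor$. A *study* is a function $\varphi_T$ of this sample with values in $[0,1]$. It gives the probability of announcing that the VAR has lower average loss than LP at sample size $T$.

A study may depend on $\{\theta_j,C_j\}$ and on the design. Since $X_t$ is a function of the calibration sample, the definition includes every way of fitting a model to the panel and simulating from it. Impossibility results for our studies therefore apply to real ones.

## 4 Estimation methods

Let $W_t=(\varepsilon_t,w_t')'$ and fix $p\geq1$. The **LP** estimator is the coefficient on $\varepsilon_t$ in the least-squares regression of $y_{t+h}$ on $\varepsilon_t$, a constant, and $p$ lags of $W_t$. The **VAR** estimator comes from a least-squares VAR($p$) in $W_t$ with a constant. It is the response of $y_{t+h}$ to the first Cholesky innovation, scaled to raise $\varepsilon_t$ by one. Both use $T$ observations.

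Lemma 1 in the appendix shows that, under Assumption 1,
$$\sqrt T\big(\hat\theta^{LP}_d-\theta_d(\beta)\big)\overset{d}{\to}N(0,V_d^{LP}),\qquad \sqrt T\big(\hat\theta_d^{VAR}-\bar\theta_d\big)\overset{d}{\to}N(K_d\beta,V_d^{VAR}).\tag{2}$$
The pseudo-true value $\bar\theta_d$, the row vector $K_d$, and the two variances do not depend on $\beta$. If $\bar\theta_d\ne\theta_{i,h}$ in some case, the VAR's bias dominates and LP wins in the limit for every $\beta$ and every $\omega>0$. There is then nothing to establish, so we impose the following.

**Assumption 2.** $\bar\theta_d=\theta_{i,h}$ in every case.

This holds if each DGP is an exact VAR($p$) at $\beta=0$, as in LPW's analytical example. It also holds for a weak shock with *any* $\{C_j\}$ satisfying Assumption 1, however poorly a VAR describes the series (Lemma 1(c)).

Let $A$ and $K$ have rows $\sqrt{\mu_d}A_d$ and $\sqrt{\mu_d}K_d$, and put $B=K-A$. Let $V^{LP}$ and $V^{VAR}$ be the $\mu$-weighted averages of the variances in (2). As in LPW's Section 2, we evaluate the loss at the limit distributions. For $\omega\in(0,1)$, the average losses are
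$$\mathcal L^{LP}=(1-\omega)V^{LP},\qquad \mathcal L^{VAR}=\omega|B\beta|^2+(1-\omega)V^{VAR}.$$
With $\|\cdot\|$ the spectral norm, define
$$G=V^{LP}-V^{VAR},\qquad \lambda=\|B\|^2,\qquad N=\frac G\lambda,\qquad m^2=\kappa N\,\frac{1-\omega}{\omega}.\tag{3}$$
We call $N$ the *effective number of DGPs*. It agrees with the $N$ of Section 2.

In Propositions 1 and 3 we assume $G>0$ and $\lambda>0$, since otherwise the ranking does not depend on $\beta$. The VAR wins on the set
$$\mathcal V=\{\beta:|B\beta|^2<S^*\},\qquad S^*=(1-\omega)G/\omega=\lambda m^2/\kappa .$$
A study has *level* $\alpha$ if $\limsup_T E_\beta\varphi_T\le\alpha$ for each $\beta\notin\mathcal V$. Its *power* at $\beta\in\mathcal V$ is $\limsup_T E_\beta\varphi_T$.

## 5 Results

### 5.1 The evidence in favor of the VAR has a sharp ceiling

Let $\Phi$ be the standard normal distribution function. For $\alpha\in(0,1)$, let $c>0$ solve $\Phi(c-m)-\Phi(-c-m)=\alpha$, and put $\mathcal P(\alpha,m)=2\Phi(c)-1$.

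**Proposition 1.** *Impose Assumptions 1 and 2.*

*(i) At every $\beta\in\mathcal V$, every study of level $\alpha$ has power at most*
$$\mathcal P(\alpha,m)\le\alpha\, e^{m^2/2}.$$

*(ii) For every design, there are studies of level $\alpha$ whose power at $\beta=0$, divided by $\alpha$, tends to $e^{m^2/2}$ as $\alpha\to0$. If $B$ has rank one, power $\mathcal P(\alpha,m)$ is attained at $\beta=0$ for every $\alpha$.*

*Proof.* See Appendix A.2.

The set $\mathcal V$ is an ellipsoidal cylinder, and its narrowest half-width is $m$ calibration standard errors. Every economy in which the VAR wins thus lies between two nearby economies in which it does not. The situation is asymmetric: data can decisively favor LP, because the complement of $\mathcal V$ contains points arbitrarily far from $\mathcal V$.

The same geometry limits Bayesian evidence. In the Gaussian limit experiment, every prior on $\mathcal V$ can be matched by a prior on its complement such that the Bayes factor for the VAR never exceeds $e^{m^2/2}$, whatever the data.

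**Table 1.** Upper bound $\mathcal P(0.05,m)$ on power at $\kappa=1.12$. The last column is the approximate calibration length needed for the bound to reach one half at $\omega=0.9$, with $T=200$ quarters.

| $N$ | $\omega=0.5$ | $\omega=0.8$ | $\omega=0.9$ | Years needed |
|---|---|---|---|---|
| 4 | 39% | 8.7% | 6.4% | 600 |
| 8 | 82% | 15% | 8.2% | 300 |
| 12 | 96% | 25% | 10.5% | 200 |

At the 5% level, power one half requires $m^2\ge5.31$. At $\kappa=1.12$ and $\omega=0.9$, this is out of reach for every $N\le42$.

### 5.2 Common trends cap the effective number of DGPs

Fix a weighted list of DGPs. Let $\tilde\theta_j$ and $\tilde C_j$ have rows $\sqrt{\mu_d}\,\theta_{i(d),j}$ and $\sqrt{\mu_d}\,C_{i(d),j}$, where $i(d)$ is the outcome in DGP $d$. Write $N_h$ for $N$ when all cases have horizon $h$. Write $\bar N_H$ for $N$ when horizons $0,\dots,H-1$ are averaged with equal weights. In both cases $J$ may be any integer at least as large as the longest horizon.

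In a DFM, the average forecast error variance due to the common innovations is
$$V_k^{com}=\sum_d\mu_d\sum_{j=0}^k|\Lambda_{i(d)}\Theta_j|^2 .$$

**Proposition 2.** *Impose Assumption 1.*

*(i) Consider a DFM with $n_f$ factors and a single horizon $h$ at which $G>0$. If $V_h^{com}>V^{VAR}$, then*
$$N_h\le\frac{n_f\,G}{\big(\sqrt{V_h^{com}}-\sqrt{V^{VAR}}\big)^2}.$$
*If the shock is weak, $h>p$, and $V^{com}_{h-p-1}>0$, then $N_h\le n_f\,G/V^{com}_{h-p-1}$.*

*(ii) Suppose $\tilde C_\infty\neq0$. Let $r=\operatorname{rank}C_\infty$ and $s=|\tilde\theta_\infty|^2/(|\tilde\theta_\infty|^2+\|\tilde C_\infty\|_F^2)$. Then*
$$\lim_{h\to\infty}N_h=\frac{|\tilde\theta_\infty|^2+\|\tilde C_\infty\|_F^2}{\|\tilde C_\infty\|^2}\le\frac r{1-s},\qquad \lim_{H\to\infty}\bar N_H=\frac{\pi^2}8\lim_{h\to\infty}N_h .$$

*(iii) If $\theta_\infty=0$ and $C_\infty=0$, then $\liminf_{H\to\infty}\bar N_H/H>0$.*

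*Proof.* See Appendix A.3.

The bounds in (i) and (ii) involve neither the number of series nor the number of DGPs. The inequality in (ii) is an equality when $\tilde C_\infty$ has $r$ equal nonzero singular values.

For a weak shock $s=0$, so four trends give $\lim N_h\le4$ and $\lim\bar N_H\le\pi^2/2<5$. Averaging over horizons adds so little because the errors in the estimated responses of an integrated series accumulate like a random walk. Part (iii) shows that the stationary case is qualitatively different.

These limits let the horizon grow after the sample size. LPW consider $h\le20$, where their persistent idiosyncratic components still matter and $N$ may exceed its limit. We have not computed $N$ for their calibration, so Table 1 covers a range of values.

### 5.3 The ranking can be established if and only if $N$ is large

Let $\hat\beta$ be the least-squares estimate of $\beta$ from regressing $\eta_t$ on $T^{-1/2}(\varepsilon_t,\dots,\varepsilon_{t-J})$ in the calibration sample. Define the corrected squared bias
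$$\hat S=|B\hat\beta|^2-\|B\|_F^2/\kappa .$$

**Proposition 3.** *Impose Assumptions 1 and 2. Let $R=V^{VAR}/V^{LP}$ and $\delta\in(0,1/2)$. Consider the study that announces the VAR when $\hat S\le(1-\delta)S^*$. At every $\beta\notin\mathcal V$, and at every $\beta$ with $|B\beta|^2\le(1-2\delta)S^*$, its limiting probability of error is at most*
$$\frac1{\delta^2m^2}\left(4+\frac{2\omega}{\kappa(1-\omega)}\cdot\frac{1+\sqrt R}{1-\sqrt R}\right).$$
*Consequently, along any sequence of models and designs with $\omega$ and $\kappa$ fixed and $R$ bounded away from one, there exist studies with level tending to zero and power at $\beta=0$ tending to one if and only if $N\to\infty$.*

*Proof.* See Appendix A.4.

The correction matters. A conventional study restricts $\beta$ to a subspace with orthogonal projection $P$ and simulates from $P\hat\beta$. It finds the break-even weight $\hat\omega=G/(G+|BP\hat\beta|^2)$. Since $\hat\beta$ is asymptotically $N(\beta,I/\kappa)$, the limit distribution satisfies
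$$E\,\frac{1-\hat\omega}{\hat\omega}=\frac{|BP\beta|^2}{G}+\frac{\|BP\|_F^2}{\kappa G}.\tag{4}$$

In the example of Section 2, $\|B\|_F^2=G$. An unrestricted calibration then gives expected odds of at least $1/\kappa$, even when the VAR is unbiased. At $\kappa=1$, this makes LP look no worse in expected mean squared error. A calibration that allows only $p$ lags of the shock instead has $BP=0$ and reports $\hat\omega=1$ whatever the truth.

Expected odds of $1/9$, corresponding to a weight of 0.9, require $\|BP\|_F^2\le(\kappa/9)\|B\|_F^2$ in this example. At $\kappa=1.12$, the fitted model must exclude about seven eighths of the ways the VAR can be biased, as measured by $\|\cdot\|_F^2$.

### 5.4 Robustness: finite samples and arbitrary estimators

LPW also consider bias correction, penalization, Bayesian VARs, and model averaging. The next result covers all of these. It uses neither Assumption 1 nor Assumption 2, so it applies to LPW's calibrated model without rescaling the shock.

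Take any estimators $\hat\theta_d$, possibly randomized, based on a sample of length $T$ from (1). Their exact scaled average loss is
$$\mathcal L_T(\beta)=T\sum_d\mu_d\Big\{\omega\big(E_\beta\hat\theta_d-\theta_d(\beta)\big)^2+(1-\omega)\operatorname{Var}_\beta\hat\theta_d\Big\}.$$
For $k\le\dim\beta$, let $V_k$ be the sum of the $k$ largest eigenvalues of $A'A$. This is the Cramér–Rao bound on the scaled average variance of unbiased estimators when only the corresponding $k$ directions of $\beta$ are unknown. At a single horizon $h$ in a DFM, $V_{n_f}\ge V_h^{com}$.

**Proposition 4.** *Fix $T$, $k$, and $\rho\in(0,1)$, and let*
$$M^2=2(k+4)\,\frac{1-\omega}{\omega}\cdot\frac{\rho}{1-\rho}.$$
*For any estimators and any $\beta^0$, there is a $\beta$ with $|\beta-\beta^0|\le M$ and $\mathcal L_T(\beta)\ge\rho(1-\omega)V_k$.*

*Suppose a function of the calibration sample announces "$\mathcal L_T(\beta)<\rho(1-\omega)V_k$" with probability at most $\alpha$ whenever this is false. Then at every $\beta^0$, its probability $Q$ of making the announcement satisfies $Q\le\alpha$ or*
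$$Q\log\frac Q\alpha+(1-Q)\log\frac{1-Q}{1-\alpha}\le\frac{\kappa M^2}2 .$$

*Proof.* See Appendix A.5.

For $k=4$, $\kappa=1.12$, $\omega=0.9$, and $\alpha=0.05$, the claim that some estimator halves the benchmark loss can be confirmed with probability at most 0.56. This bound is weaker than Proposition 1, and we do not claim that it is sharp.

## 6 Conclusion and directions for future research

In the Gaussian observed-shock model, a calibrated comparison of LP and VAR is limited by the effective number of DGPs. At long horizons with integrated data, that number is set by the stochastic trends and the shock's long-run variance share. More series or more subsets do not relax the limit. Longer samples do, and so do credible restrictions on the delayed effects of shocks. Studies of this kind could usefully report $N$ and the second term in (4) alongside their rankings.

Several questions remain open. We treat one observed shock at a time and do not cover instrumental variable or recursive identification. Our weights are fixed, whereas LPW divide each loss by the size of the true impulse response. Their weights converge to constants when the outcomes have nonzero baseline responses, but for a weak shock they depend on $\beta$, which we do not allow. Finally, the attainability results assume that $\{\theta_j,C_j\}$ is known and $\eta_t$ is observed. A feasible study may do worse.

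## Appendix A Proofs

### A.1 Auxiliary lemmas

**Lemma 1.** *Under Assumption 1, (2) holds for every $\beta$. Moreover:*

*(a) $|A_d|^2\le V_d^{LP}$ and $|K_d|^2\le V_d^{VAR}$.*

*(b) For a fixed DGP, as $h\to\infty$, $V_d^{LP}=h(\theta_{i,\infty}^2+|C_{i,\infty}|^2)+O(\sqrt h)$ and $V_d^{VAR}=O(1)$. If $\theta_\infty=0$ and $C_\infty=0$, then $V_d^{VAR}\to0$ geometrically.*

*(c) If the shock is weak, then $\bar\theta_d=0$, and the blocks of $K_d$ that multiply $\beta_j$ vanish for $j>p$.*

*Proof.* Until Step 4, set $\beta=0$.

*Step 1: least squares.* Write $W_t=\sum_{j=0}^{t-1}\Psi_je_{t-j}$ with $e_t=(\varepsilon_t,\xi_t')'$. By Assumption 1, $\Psi_0$ has full row rank and $\Psi_j\to\Psi_\infty$ geometrically. Choose an orthogonal matrix $(\gamma,\gamma_\perp)$ such that $\gamma$ spans the null space of $\Psi_\infty'$. The $p$ lags of $W_t$ are an invertible linear transformation of
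$$\tau_t=\gamma_\perp'W_{t-1},\qquad z_t=(W_{t-1}'\gamma,\Delta W_{t-1}',\dots,\Delta W_{t-p+1}')'.$$
Up to geometrically vanishing initial terms, $z_t$, $\Delta W_t$, and $y_{t+h}-y_{t-1}$ are stationary Gaussian linear processes with geometrically decaying coefficients. We identify them with their stationary versions. The matrix $\operatorname{Var}(z_t)$ is nonsingular, because the most recent lag of $W_t$ in any nontrivial linear combination contributes an innovation of positive variance.

We use the following standard facts about such stationary processes $x_t$ (Hannan, 1976; Phillips and Durlauf, 1986; Sims, Stock, and Watson, 1990). Their sample means and second moments are jointly asymptotically normal at rate $\sqrt T$. If $\tilde\tau_t$ denotes the demeaned $\tau_t$, then $\sum\tilde\tau_tx_t'=O_p(T)$, and $T^{-2}\sum\tilde\tau_t\tilde\tau_t'$ converges in distribution to an almost surely positive definite matrix.

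Now regress a stationary variable on a constant, $\tau_t$, and stationary regressors $x_t$ with nonsingular variance. Let $u_t$ be the population residual from projecting on $x_t$. By the facts above, the scaled design matrix is asymptotically block diagonal. Hence the coefficient on $\tau_t$ is $O_p(T^{-1})$, the coefficient on $x_t$ has influence function $\operatorname{Var}(x_t)^{-1}x_tu_t'$, and the residual covariance matrix is $T^{-1}\sum u_tu_t'+O_p(T^{-1})$.

*Step 2: LP.* Subtracting $y_{t-1}$ from the left side does not change the LP estimator. Apply Step 1 with $x_t=(\varepsilon_t,z_t')'$. The population coefficient on $\varepsilon_t$ is $\theta_{i,h}$, and the influence function is $\varepsilon_tu_t$, where
$$u_t=\sum_{j=0}^hC_{i,h-j}\xi_{t+j}+\sum_{j=1}^h\theta_{i,h-j}\varepsilon_{t+j}+u_t^-.\tag{5}$$
Here $u_t^-$ is the residual from projecting on $z_t$ the part of $y_{t+h}-y_{t-1}$ that is due to innovations dated before $t$. Geometric convergence of $\Psi_j$ makes $\operatorname{Var}(u_t^-)$ bounded in $h$. By the formula for Gaussian fourth moments,
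$$V_d^{LP}=\operatorname{Var}(u_t)+2\sum_{j=1}^h\theta_{i,h-j}E[\varepsilon_{t-j}u_t^-].$$
The sum is $O(\sqrt h)$ by the Cauchy–Schwarz and Bessel inequalities. This proves the LP part of (b).

*Step 3: VAR.* Apply Step 1 to the regression of $\Delta W_t$ on a constant, $\tau_t$, and $z_t$. Write the population projection as $\Delta W_t=\Gamma z_t+u_t$, and let $\nu$ be the first column of $\operatorname{Var}(u_t)$ divided by its first entry. Then $z_{t+1}=Fz_t+\Upsilon u_t$, where $\Upsilon$ is fixed and $F$ is affine in $\Gamma$.

The estimator is a smooth function of $\hat\Gamma$, $\hat\nu$, and the $O_p(T^{-1})$ coefficient on $\tau_t$. It is therefore asymptotically linear around $\bar\theta_d$, the outcome's entry of
$$\nu+\sum_{j=1}^h\Gamma F^{j-1}\Upsilon\nu.\tag{6}$$

The matrix $F$ is stable. To see this, note that
$$\operatorname{Var}(z_t)=F\operatorname{Var}(z_t)F'+\Upsilon\operatorname{Var}(u_t)\Upsilon'.$$
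Suppose $a^*F=\zeta a^*$ with $a\ne0$ and $|\zeta|\ge1$. The identity forces $|\zeta|=1$ and $a^*\Upsilon u_t=0$. Then $a^*z_{t+1}=\zeta a^*z_t$, which is impossible for a process with positive variance and decaying autocovariances.

It follows that the gradient of (6) in $(\Gamma,\nu)$ is bounded in $h$, so $V_d^{VAR}=O(1)$. If $\Psi_\infty=0$, then $\gamma$ is square and the response is a fixed linear function of $F^h\Upsilon\nu$, whose gradient decays geometrically. This completes (b).

*Step 4: general $\beta$.* Let $U_T$ have blocks $T^{-1/2}\sum_{t\le T}\xi_t\varepsilon_{t-j}$ for $j=0,\dots,J$. The log likelihood ratio of $\beta$ against $0$ is $\beta'U_T-|\beta|^2/2+o_p(1)$. The vector $U_T$ is asymptotically $N(0,I)$ and jointly normal with both estimators.

By (5), the asymptotic covariance of LP with block $j$ is $E[u_t\xi_{t+j}']$, which is block $j$ of $A_d$. Define $K_d$ as the asymptotic covariance of the VAR estimator with $U_T$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) states that under $\beta$ the limit means shift by $A_d\beta$ and $K_d\beta$, with unchanged variances. This gives (2). Part (a) is Bessel's inequality.

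*Step 5: weak shock.* At $\beta=0$, the processes $\varepsilon_t$ and $w_t$ are now independent. So the population coefficients on lags of $\varepsilon_t$ in the $w$-equations are zero, as are the $w$-entries of $\nu$. Whenever these parameters are zero, the response of $w_t$ is zero regardless of the other parameters. Hence $\bar\theta_d=0$, and the gradient involves only these parameters.

Their influence functions are $\varepsilon_{t-\ell}u_t^w$ for $\ell=0,\dots,p$, where the residual $u_t^w$ of the $w$-equations depends only on $\xi_t,\xi_{t-1},\dots$. The covariance with block $j$ of $U_T$ is $E[u_t^w\xi_{t+j-\ell}']$, which vanishes for $j>p$. ∎

*The example of Section 2.* There $u_t^w=\Delta w_t$. The LP influence function is $\varepsilon_t\sum_{j=0}^h\Delta y_{t+j}$, and the VAR influence function is $\Delta y_t\sum_{\ell=0}^p\varepsilon_{t-\ell}$. The variances are thus $h+1$ and $p+1$. The vector $K_d-A_d$ equals $-C_{i,0}$ in blocks $p+1,\dots,h$ and zero elsewhere. Hence $G=\|B\|_F^2=h-p$ and $\lambda=(h-p)\{1+(n-1)\varrho\}/n$.

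**Lemma 2.** *Let $Z\sim N(\beta,I/\kappa)$. Then $\hat\beta\overset{d}{\to}Z$. For any study there are functions $\psi_T$ with values in $[0,1]$ such that $\sup_\beta|E_\beta\varphi_T-E_\beta\psi_T(Z)|\to0$.*

*Proof.* Let $x_t=(\varepsilon_t,\dots,\varepsilon_{t-J})'$ and $\Omega_T=T^{-1}\sum_{t\le T_0}x_tx_t'$, so that $\Omega_T\overset{p}{\to}\kappa I$. The law of the shocks $\varepsilon$ does not depend on $\beta$. Given $\varepsilon$, the statistic $\hat\beta$ is sufficient and distributed $N(\beta,\Omega_T^{-1}\otimes I_q)$.

So $g_T(\varepsilon,z)=E[\varphi_T\mid\varepsilon,\hat\beta=z]$ does not depend on $\beta$. Let $\psi_T(z)$ be its expectation over the marginal law of $\varepsilon$. The difference in the lemma is at most the expected total variation distance between $N(0,\Omega_T^{-1}\otimes I_q)$ and $N(0,I/\kappa)$, which tends to zero. ∎

### A.2 Proof of Proposition 1

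**Part (i).** Let $v$ be a unit eigenvector of $B'B$ with eigenvalue $\lambda$. Write $\beta\in\mathcal V$ as $\beta_\perp+xv/\sqrt\kappa$ with $\beta_\perp\perp v$. Then
$$|B\beta|^2=|B\beta_\perp|^2+\lambda x^2/\kappa .$$
Since $S^*=\lambda m^2/\kappa$, we have $|x|<m$, and both points $\beta_\perp\pm mv/\sqrt\kappa$ lie outside $\mathcal V$.

Apply Lemma 2. The statistic $Y=\sqrt\kappa\,v'Z$ is $N(x,1)$, with density $f_x$. It is independent of the component of $Z$ orthogonal to $v$, whose law is the same at all three points. Averaging over that component gives a test $\psi_T(Y)$ with $\int\psi_Tf_{\pm m}\le\alpha+o(1)$.

Put $k_\pm=\sinh((m\pm x)c)/\sinh(2mc)>0$. The function
$$y\mapsto1-k_+e^{(m-x)y}-k_-e^{-(m+x)y}$$
is strictly concave and vanishes at $y=\pm c$. Multiplying it by $f_x(y)$ shows that
$$g=f_x-e^{(m^2-x^2)/2}(k_+f_m+k_-f_{-m})$$
is nonnegative on $[-c,c]$ and negative elsewhere. Hence $\int(\mathbb 1_{[-c,c]}-\psi_T)g\ge0$. Because $\int_{-c}^cf_{\pm m}=\alpha$, it follows that
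$$\int\psi_Tf_x\le\int_{-c}^cf_x+o(1)\le2\Phi(c)-1+o(1).$$
Finally,
$$\alpha=e^{-m^2/2}\int_{-c}^c\cosh(my)f_0(y)\,dy\ge e^{-m^2/2}\,\mathcal P(\alpha,m).$$

For the Bayesian statement in Section 5.1, convexity of $x\mapsto e^{xy}$ gives
$$f_x\le e^{m^2/2}\,\frac{(m+x)f_m+(m-x)f_{-m}}{2m}$$
pointwise. Multiply by the density of the orthogonal component and integrate over the prior.

**Part (ii).** Let $P_B$ project on the row space of $B$, and let $k=\operatorname{rank}B$. Announce the VAR when $\kappa|P_B\hat\beta|^2\le a$. This statistic is asymptotically $\chi_k^2$ with noncentrality $\kappa|P_B\beta|^2$.

Outside $\mathcal V$ we have $\lambda|P_B\beta|^2\ge|B\beta|^2\ge\lambda m^2/\kappa$, so the noncentrality is at least $m^2$. The noncentral distribution function decreases in the noncentrality. The study therefore has level $\alpha=\Pr\{\chi_k^2(m^2)\le a\}$, and its power at zero is $\Pr\{\chi_k^2\le a\}$.

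As $a\to0$, the ratio of power to level tends to the ratio of the two underlying normal densities at the origin, which is $e^{m^2/2}$. If $k=1$, taking $a=c^2$ gives power $\mathcal P(\alpha,m)$. ∎

### A.3 Proof of Proposition 2

By Lemma 1(a), $\|K\|^2\le\|K\|_F^2\le V^{VAR}$ and $\|A\|_F^2\le V^{LP}$.

**Part (i).** Let $A^c$ be $A$ with the columns of the idiosyncratic innovations set to zero. It has rank at most $n_f$, and $\|A^c\|_F^2=V_h^{com}$. If $P$ projects on its row space, then $AP=A^c$. Hence
$$\sqrt{n_f\lambda}\ge\|BP\|_F\ge\|A^c\|_F-\|K\|_F\ge\sqrt{V_h^{com}}-\sqrt{V^{VAR}}.$$
The identity $AP=A^c$ also gives the inequality $V_{n_f}\ge V_h^{com}$ used in Section 5.4.

For a weak shock, keep only the columns of $B$ for the common innovations in blocks $p+1,\dots,h$. By Lemma 1(c), they equal the corresponding columns of $-A$. This submatrix has rank at most $n_f$ and squared Frobenius norm $V_{h-p-1}^{com}$. Thus $n_f\lambda\ge V^{com}_{h-p-1}$.

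**Part (ii).** Put $\sigma^2=|\tilde\theta_\infty|^2+\|\tilde C_\infty\|_F^2$. At a single horizon, Lemma 1(b) gives $G/h\to\sigma^2$ and $\|K\|=O(1)$. Also,
$$AA'=\sum_{j=0}^h\tilde C_j\tilde C_j'=h\,\tilde C_\infty\tilde C_\infty'+O(1).$$
So $\lambda/h\to\|\tilde C_\infty\|^2$, which gives the first limit. The upper bound follows from $(1-s)\sigma^2=\|\tilde C_\infty\|_F^2\le r\|\tilde C_\infty\|^2$.

When horizons are averaged, $G/H\to\sigma^2/2$ and still $\|K\|=O(1)$. Apart from zero columns, $\sqrt HA$ is the block lower triangular Toeplitz matrix with blocks $\tilde C_{h-j}$. Let $L_H$ be the $H\times H$ lower triangular matrix of ones. Then $\sqrt HA$ differs from $L_H\otimes\tilde C_\infty$ by at most $\sum_j\|\tilde C_j-\tilde C_\infty\|<\infty$ in spectral norm. Since
$$\|L_H\|=\frac1{2\sin\{\pi/(4H+2)\}}\sim\frac{2H}\pi,$$
we get $\lambda/H\to(4/\pi^2)\|\tilde C_\infty\|^2$. The second limit follows.

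**Part (iii).** Now $\|A\|\le H^{-1/2}\sum_j\|\tilde C_j\|$, and $V^{VAR}=O(1/H)$ by Lemma 1(b). Hence $\lambda=O(1/H)$. Moreover $V^{LP}\ge\|A\|_F^2\ge\|\tilde C_0\|_F^2>0$, so $G$ is eventually bounded away from zero. ∎

### A.4 Proof of Proposition 3

By Lemma 2, $\hat S$ converges in distribution to $|BZ|^2-\|B\|_F^2/\kappa$. This variable has mean $S=|B\beta|^2$ and variance
$$\frac{2\operatorname{tr}\{(B'B)^2\}}{\kappa^2}+\frac{4|B'B\beta|^2}{\kappa}\le\frac{S^*}{m^2}\left(\frac{2\|B\|_F^2}\kappa+4S\right).$$
Lemma 1(a) gives
$$\|B\|_F^2\le\big(\sqrt{V^{LP}}+\sqrt{V^{VAR}}\big)^2=G\,\frac{1+\sqrt R}{1-\sqrt R}.$$
Let $\bar S=\max(S,S^*)$. Since $G=\omega S^*/(1-\omega)$, the variance is at most $\bar S^2/m^2$ times the bracketed expression in the proposition. At the stated values of $\beta$, an error requires a deviation from the mean of at least $\delta\bar S$. Chebyshev's inequality gives the bound.

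If $N\to\infty$, the bound tends to zero. If $N$ is bounded along a subsequence, Proposition 1(i) shows that power tends to zero along it whenever the level does. ∎

### A.5 Proof of Proposition 4

Let $v_1,\dots,v_k$ be orthonormal leading eigenvectors of $A'A$, and put $\beta(x)=\beta^0+\sum_\ell x_\ell v_\ell$. Draw $x\in\mathbb R^k$ from the density $g(x)\propto(M^2-|x|^2)_+^2$. Below, $E$ averages over both $x$ and the data. We may assume that $E\mathcal L_T(\beta(x))$ is finite, since otherwise the first claim is immediate.

Let $Y_\ell=\partial_\ell\log g$. Symmetry and integration in polar coordinates give
$$E[Y_\ell Y_{\ell'}]=\mathcal I\,\mathbb 1(\ell=\ell'),\qquad \mathcal I=\frac{2(k+4)}{M^2}=\frac{\omega(1-\rho)}{(1-\omega)\rho}.$$
The score of the sample of $(\varepsilon_t,\eta_t)$ with respect to $x_\ell$ is
$$U_\ell=T^{-1/2}\sum_{t\le T}\xi_t'\sum_jv_{\ell,j}\,\varepsilon_{t-j},$$
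where $v_{\ell,j}$ is block $j$ of $v_\ell$. Given $x$, the $U_\ell$ have mean zero and are orthonormal.

Let $e_d=\sqrt T\{\hat\theta_d-\theta_d(\beta(x))\}$ and $b_d=E[e_d\mid x]$. Integrate by parts in $x_\ell$ for fixed data, and then integrate over the data. The boundary terms vanish because $g$ does, and Fubini's theorem applies by Cauchy–Schwarz. This gives
$$A_dv_\ell=E[e_d(U_\ell+Y_\ell)]=E[(e_d-b_d)U_\ell]+E[b_dY_\ell].$$

Put $\mathsf v=\sum_d\mu_dE(e_d-b_d)^2$ and $\mathsf b=\sum_d\mu_dEb_d^2$. Take the $\mu$-weighted Euclidean norm over $(d,\ell)$, and apply the triangle and Bessel inequalities, to obtain $\sqrt{V_k}\le\sqrt{\mathsf v}+\sqrt{\mathcal I\mathsf b}$. By Cauchy–Schwarz,
$$V_k\le\{(1-\omega)\mathsf v+\omega\mathsf b\}\left(\frac1{1-\omega}+\frac{\mathcal I}\omega\right)=\frac{E\mathcal L_T(\beta(x))}{\rho(1-\omega)}.$$
So some $\beta$ in the ball has $\mathcal L_T(\beta)\ge\rho(1-\omega)V_k$.

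At that $\beta$, the announcement has probability at most $\alpha$. The Kullback–Leibler divergence of the calibration sample under $\beta^0$ from that under $\beta$ is $T_0|\beta-\beta^0|^2/(2T)\le\kappa M^2/2$. The data processing inequality gives the second claim. ∎
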